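# Optimal Rates and a Sharp Recovery Threshold for Overparameterized Trace-Norm Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) matters most when no task has enough data to be learned alone. A standard method for this case is trace-norm regularization, which is equivalent to a wide multi-head linear network with weight decay. Consider $T$ tasks with $n$ samples each that share an $r$-dimensional subspace of $\mathbb R^p$. The best published error bound for the method requires $n\gtrsim\sqrt{rp}$ and does not vanish with the noise. Boursier, Konobeev and Flammarion conjectured that a factor $p/n$ in this bound is spurious. We prove their conjecture, and for Gaussian features we remove the noise-independent term altogether. For incoherent tasks, order $r(1+p/T)+\log T$ samples per task give exact recovery without noise. With noise and diverse tasks, the clipped estimator attains the minimax error $\sigma^2r(p+T)/(nT)$. Finally, for balanced tasks with $r\gg\log T$, we locate the sharp threshold for exact recovery. It equals the threshold for dense Gaussian measurements, although each sample involves only one task.

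## 1 Introduction

Many applications present a large number of related prediction problems, each with only a few labeled examples. MTL handles them by learning a common representation and a small task-specific head. The dimension of the representation is usually unknown, so practitioners choose a wide model and rely on regularization. For linear networks with weight decay, this is exactly trace-norm regularization of the matrix of task vectors (Srebro et al., 2004; Argyriou et al., 2008).

The method is poorly understood in the overparameterized regime, where each task has fewer samples than features. Restricted isometry fails there, so the usual theory of low-rank recovery does not apply. Boursier et al. (2022) gave the first estimation bound for this regime. It needs a constraint on the task norms and has a noise-independent term with an extra factor $p/n$. They conjectured that this factor is an artifact of their analysis and left its removal open.

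Our starting point is the analysis of single-head MTL and replay by Banayeeanzade et al. (2025). They eliminate one block of a Gaussian design, use the independence of the remaining block's components inside and outside the eliminated span, and arrive at inverse-Wishart quantities. In their work this gives the error of a pooled interpolator. We apply the same decomposition inside each task to the *dual* variable of the trace-norm problem, which then becomes conditionally Gaussian. Our contributions are as follows:

- We prove the conjecture of Boursier et al. for their estimator and under their sub-Gaussian assumptions.
- For Gaussian features, we bound the error of the unconstrained estimator in proportion to the noise variance. This gives exact recovery, and the minimax rate after clipping, from order $r(p+T)+T\log T$ samples in total.
- We determine the threshold for exact recovery, including its leading constant, when the tasks are balanced and $r\gg\log T$.

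## 2 Related Work

**Trace-Norm Multi-Task Learning.** Rohde and Tsybakov (2011) obtain the optimal rate under an isometry condition that forces $n\ge p$. The general recovery theorem of Hamidi and Bayati (2019) also needs more than $p$ samples per task in this model. The closest result to ours is that of Boursier et al. (2022), restated in Theorem 3.1. Srinivasa et al. (2019) study a different convex program and prove approximate recovery.

**Learning Shared Representations.** Methods that take the rank as an input have been studied more extensively. The factorized estimator of Tripuraneni et al. (2021) has a near-optimal rate when $n\gtrsim r^4\log T$. Alternating methods are analyzed by Thekumparampil et al. (2021) and Vaswani (2023). The latter's noiseless guarantee uses order $r^2(p+T)$ samples times the eighth power of the condition number. Ding et al. (2026) give a near-optimal first-order method for the factorized model, while Niu et al. (2024) and Cai et al. (2026) give sharp rates for subspace estimation. These guarantees concern other estimators.

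**Low-Rank Recovery.** For dense Gaussian measurements, the recovery threshold is the statistical dimension of a descent cone (Chandrasekaran et al., 2012; Donoho et al., 2013; Amelunxen et al., 2014). For matrix completion, Chen et al. (2020) prove noise-proportional bounds, and Yan et al. (2026) and Hariri (2026) study the optimal sample size.

Several of our tools come from this literature. Wainwright (2009) and Candès and Recht (2013) use Gaussian independence and inverse-Wishart laws to analyze dual certificates for dense designs. Kostin et al. (2023) use the curvature of the trace norm to obtain noise bounds in blind deconvolution. A blockwise form of Gordon's inequality appears in Akhtiamov et al. (2024).

## 3 Theoretical Results on Trace-Norm MTL with Scarce Data

We describe the model and the known bound before stating our results.

### 3.1 Problem Formulation

**Data Model.** Task $t\in\{1,\dots,T\}$ has features $X_t\in\mathbb R^{p\times n}$ and labels

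$$y_t=X_t^\top w_t^*+z_t .$$

Unless stated otherwise, the entries of $X_t$ are $\mathcal N(0,1)$, the entries of $z_t$ are $\mathcal N(0,\sigma^2)$, and all are independent. By *sub-Gaussian features* we mean the more general case of independent, centered, isotropic samples whose sub-Gaussian norm is bounded by an absolute constant.

**Data Model in Matrix Form.** For $W=[w_1,\dots,w_T]$, write $\mathcal XW=(X_t^\top w_t)_t\in\mathbb R^{nT}$. The adjoint is $\mathcal X^*a=[X_ta_t]_t$. Put $N=p+T$.

Let $W^*=U\Lambda V^\top$ be the compact singular value decomposition, of rank $r\ge1$. Denote its smallest singular value by $s$ and its largest by $\kappa s$. Let $v_t\in\mathbb R^r$ be the rows of $V$, and set

$$\ell=\max_t\Vert v_t\Vert^2\ \ge\ r/T .$$

The tasks are called *incoherent* when $\ell=O(r/T)$. For matrices, $\Vert\cdot\Vert$ is the operator norm and $\Vert\cdot\Vert_*$ is the trace norm. The letters $c,C,C_0$ denote positive absolute constants.

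**Multi-Task Learners.** The regularized learner is any solution of

$$\hat W\in\arg\min_W\ \tfrac12\Vert\mathcal XW-y\Vert^2+\lambda\Vert W\Vert_* . \tag{1}$$

Without noise we use the minimum-norm interpolator,

$$\min_W\ \Vert W\Vert_*\quad\text{s.t.}\quad \mathcal XW=y. \tag{2}$$

**Generalization Error.** The excess test loss on task $t$ is $\mathcal L_t(W)=\Vert w_t-w_t^*\Vert^2$, and its average is $G(W)=\frac1T\sum_t\mathcal L_t(W)$. The following bound is our point of comparison.

**Theorem 3.1** (Boursier et al., 2022). *Assume sub-Gaussian features, $\sigma$-sub-Gaussian noise, $T=\Omega(p)$ and $\max_t\Vert w_t^*\Vert\le b$. Let $\tilde W$ solve (1) under the constraint $\max_t\Vert w_t\Vert\le b$. For a suitable $\lambda$, with high probability $\lambda\ge2\Vert\mathcal X^*z\Vert$ and*

$$G(\tilde W)\le C\,\frac{\sigma^2r\,(T+p^2/n)}{nT}+C\,\frac pn\log\Big(\frac{pT}n\Big)\cdot\frac{b^2rN}{nT}.$$

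The second term exceeds the trivial bound of order $b^2$ unless $n\gtrsim\sqrt{rp}$.

### 3.2 Main Results on the Generalization Error

Our first result settles the conjecture.

**Theorem 3.2.** *Assume sub-Gaussian features and $\max_t\Vert w_t^*\Vert\le b$, and let $n\ge1$ be arbitrary. With probability at least $1-Ce^{-cN}$, for every positive $\lambda\ge2\Vert\mathcal X^*z\Vert$,*

$$G(\tilde W)\le C\,\frac{\lambda^2r}{n^2T}+C\,\frac{b^2rN}{nT}.$$

With the $\lambda$ of Theorem 3.1, the first terms of the two bounds agree. The second term has lost both $p/n$ and the logarithm. For Gaussian features, we can remove this term and also drop the constraint. Our target rate is

$$\mathcal R=\underbrace{\frac{\sigma^2r}{n}}_{\text{term }G_1}+\underbrace{\frac{\sigma^2rp}{nT}}_{\text{term }G_2}.$$

**Theorem 3.3.** *Assume that*

$$C_0(\ell N+\log T)\le n\le p. \tag{3}$$

*For $\sigma>0$, take $\lambda=C_0\sigma\sqrt{nN}$ and let $\alpha=\max\{\sigma,\ s\sqrt{n/N}\}$. With probability at least $1-Ce^{-cn}$, every solution of (1) satisfies*

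$$\frac1T\sum_{t=1}^T\min\Big\{\mathcal L_t(\hat W),\ \alpha\sqrt{\mathcal L_t(\hat W)}\Big\}\le C\,\mathcal R, \tag{4}$$

$$G(\hat W)\le C\big(\kappa+\min\{r,\ T\mathcal R/s^2\}\big)\,\mathcal R. \tag{5}$$

*For $\sigma=0$, with the same probability, $W^*$ is the unique solution of (2).*

Equation (4) needs no assumption on the condition number or the signal-to-noise ratio. It becomes a bound on $G$ once unusually long columns of $\hat W$ are shortened.

**Corollary 3.4.** *Let $\sigma>0$.*

*(i) Suppose $\max_t\Vert w_t^*\Vert\le b$ and $C_0(b^2N/s^2+\log T)\le n\le p$. Obtain $\bar W$ by projecting each column of $\hat W$ onto the ball of radius $b$. Then $G(\bar W)\le C\min\{b^2,\mathcal R\}$ with probability at least $1-Ce^{-cn}$.*

*(ii) Suppose $r\le\min\{p,T\}/2$. For every estimator there is a rank-$r$ matrix $W^*$, with $\max_t\Vert w^*_t\Vert\le b$ and $s^2\ge b^2T/(16r)$, on which $G\ge c\min\{b^2,\mathcal R\}$ with probability at least $1/7$.*

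Part (ii) is a standard lower bound, included to show that the rates match on the same class. All proofs are in Appendix A. We make the following observations:

1. **Learning the representation is nearly free when $T\ge p$.** Term $G_1$ is the order of the least-squares error when the subspace is known. Term $G_2$ is the cost of finding the subspace, and it is shared among the tasks.

2. **The sample size matches the parameter count.** Under the usual diversity condition $s^2\gtrsim b^2T/r$, the requirement is $nT\gtrsim r(p+T)+T\log T$. A rank-$r$ matrix has $r(p+T-r)$ parameters. Neither the estimator nor the choice of $\lambda$ uses $r$.

3. **Task dissimilarity leaves no error floor.** In the single-head model of Banayeeanzade et al. (2025), differences between tasks are amplified by an inverse-Wishart factor and enter the error directly. Here the corresponding factor enters the dual variable. It only has to stay below a constant, which (3) ensures.

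4. **Curvature replaces restricted isometry.** A perturbation supported on one task can be invisible to the data and still lie close to the tangent space at $W^*$. The usual argument allows such perturbations at first order in $\sigma$. We show that the component of the error normal to the tangent space is of second order.

## 4 Theoretical Results on the Exact Recovery Threshold

Theorem 3.3 gives the order of the required sample size. We now find the constant. Write

$$P=I-UU^\top,\qquad Q=I-VV^\top,\qquad \Delta_\perp=P\Delta Q .$$

The closed descent cone of the trace norm at $W^*$ and its statistical dimension are

$$\mathcal K=\{\Delta:\langle UV^\top,\Delta\rangle+\Vert\Delta_\perp\Vert_*\le0\},\qquad \delta=\mathbb E\,\Vert\Pi_{\mathcal K}\Xi\Vert_F^2 .$$

Here $\Xi$ is a standard Gaussian $p\times T$ matrix and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. The number $\delta$ depends only on $p,T,r$. It is the recovery threshold for dense Gaussian measurements of the whole matrix (Amelunxen et al., 2014).

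**Theorem 4.1.** *Let $\sigma=0$, $r\le T/2$ and $0<\eta\le c$. Assume the tasks are balanced, meaning that $\big|\,T\Vert v_t\Vert^2/r-1\big|\le\eta$ for all $t$. With probability at least $1-CTe^{-c\eta^2r}$:*

*(i) if $nT\ge(1+C\eta)\,\delta$, then $W^*$ is the unique solution of (2);*

*(ii) if $nT\le(1-C\eta)\,\delta$, then $W^*$ is not a solution of (2).*

Suppose the task vectors are independent draws from a centered Gaussian of rank $r\gg\log T$. Then $\Vert v_t\Vert^2\sim\mathrm{Beta}(r/2,(T-r)/2)$, so the theorem applies with $\eta\to0$, whatever the condition number.

When $p/T$ is fixed and $r/p$ is small, $\delta$ is close to $2r(p+T+\sqrt{pT})$ (Donoho et al., 2013). The critical number of samples per task is then approximately

$$2r\Big(1+\sqrt{p/T}+p/T\Big).$$

For example, with as many tasks as features, each task needs about $6r$ samples.

## 5 Conclusion

We showed that trace-norm MTL needs no polynomial dependence on the ambient dimension in the sample size of each task, once there are enough tasks. For Gaussian features its error is proportional to the noise variance and is minimax optimal after clipping. Its threshold for exact recovery of balanced tasks equals that of dense measurements. Appendix B lists the questions that remain.

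## Appendix A: Proof of Theorems

### A.1 Useful Lemmas

**Notations.** Let $\mathbb T=\{\Delta:\Delta_\perp=0\}$ be the tangent space. It has dimension $r(N-r)$. We write $M_t$ for column $t$ of $M$, and $\Vert M\Vert_{2,1}=\sum_t\Vert M_t\Vert$.

Under (3), "with high probability" means with probability at least $1-Ce^{-cn}$. Since $n\ge C_0\log T$, this absorbs union bounds over tasks. In Lemmas A.1–A.3, the constants $c,C$ do not depend on $C_0$, which is chosen large at the end.

We use standard Gaussian and chi-square tail bounds, the Hanson–Wright inequality, and three further facts.

- **(F1)** If $\Sigma_1\preceq\Sigma_2$, then $\mathcal N(0,\Sigma_1)$ gives each symmetric convex set at least as much mass as $\mathcal N(0,\Sigma_2)$ does (Anderson, 1955). In particular, a centered Gaussian matrix of size at most $p\times T$ with covariance $\preceq\omega^2I$ has norm at most $3\omega\sqrt N$ with probability at least $1-e^{-N/2}$.
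- **(F2)** For a standard Gaussian $A\in\mathbb R^{n\times r}$ with $n\ge r$ and a fixed $v$, the quantity $v^\top(A^\top A)^{-1}v$ has the law of $\Vert v\Vert^2/\chi^2_{n-r+1}$.
- **(F3)** The subdifferential of the trace norm at $W^*$ is $\partial=\{Y:\ Y=UV^\top+Y_\perp,\ \Vert Y_\perp\Vert\le1\}$. Consequently $\Vert W\Vert_*\ge\langle UV^\top,W\rangle+\Vert W_\perp\Vert_*$ for all $W$, and the polar cone of $\mathcal K$ is $\mathcal K^\circ=\{\tau Y:\tau\ge0,\ Y\in\partial\}$.

**Lemma A.1.** *Assume sub-Gaussian features.*

*(i) With probability at least $1-Ce^{-N}$, every $M$ satisfies $\Vert\mathcal XM\Vert_1\ge cn\Vert M\Vert_{2,1}-C\sqrt{nN}\,\Vert M\Vert_*$.*

*(ii) Under (3), with high probability the same holds with $\Vert PM\Vert_*$ in place of $\Vert M\Vert_*$.*

*Proof.* Isotropy, bounded fourth moments and Hölder's inequality give $\mathbb E\Vert\mathcal XM\Vert_1\ge cn\Vert M\Vert_{2,1}$. For a matrix norm $|\cdot|$ with dual norm $|\cdot|'$, let

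$$\Omega=\sup_{|M|\le1}\big|\,\Vert\mathcal XM\Vert_1-\mathbb E\Vert\mathcal XM\Vert_1\big|.$$

Let $S$ have columns $n^{-1/2}X_t\epsilon_t$, where the $\epsilon_t$ are independent vectors of random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give $\mathbb E\varphi(\Omega)\le\mathbb E\varphi(4\sqrt n\,|S|')$ for every convex nondecreasing $\varphi\ge0$. Taking $\varphi(x)=(x-4C_1\sqrt n)_+$ yields

$$\Pr(\Omega>8C_1\sqrt n)\le\mathbb E(|S|'-C_1)_+/C_1. \tag{6}$$

The columns of $S$ are independent, centered and sub-Gaussian. The usual net argument therefore gives, for $x\ge0$,

$$\Pr\big(\Vert S\Vert>C(\sqrt N+x)\big)\le e^{-x^2},\qquad \Pr\big(\Vert U^\top S_t\Vert>C(\sqrt r+x)\big)\le e^{-x^2}.$$

Let $C_1$ be twice this constant $C$. For (i), take $|M|=\sqrt N\Vert M\Vert_*$. Then $|S|'=\Vert S\Vert/\sqrt N$, and the right side of (6) is at most $Ce^{-N}$.

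For (ii), take $|M|=\sqrt N\Vert PM\Vert_*+\gamma\sqrt n\,\Vert U^\top M\Vert_{2,1}$. Then

$$|S|'=\max\Big\{\frac{\Vert PS\Vert}{\sqrt N},\ \max_t\frac{\Vert U^\top S_t\Vert}{\gamma\sqrt n}\Big\}.$$

If $\gamma^2n\ge r$, the right side of (6) is at most $C(e^{-N}+Te^{-\gamma^2n})$. Outside this event, every $M$ satisfies

$$\Vert\mathcal XM\Vert_1\ge(c-8C_1\gamma)\,n\Vert M\Vert_{2,1}-8C_1\sqrt{nN}\,\Vert PM\Vert_* .$$

Choose $\gamma=c/(16C_1)$. Condition (3) implies $n\ge C_0(r+\log T)$, so the claim follows for large $C_0$. ∎

**Lemma A.2.** *Let $\Phi_\alpha(\Delta)=\sum_t\Vert\Delta_t\Vert\min\{\Vert\Delta_t\Vert,\alpha\}$. Under (3), with high probability, all $\Delta$ and all $\alpha>0$ satisfy*

$$n\,\Phi_\alpha(\Delta)\le C\Vert\mathcal X\Delta\Vert^2+C\alpha\sqrt{nN}\,\Vert\Delta_\perp\Vert_* .$$

*In particular, $\Vert\mathcal X\Delta\Vert^2\ge cn\Vert\Delta\Vert_F^2$ for all $\Delta\in\mathbb T$.*

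*Proof.* Write $\Phi=\Phi_\alpha(\Delta)$. Let $D$ be diagonal with entries $\min\{\Vert\Delta_t\Vert,\alpha\}$, and let $M=\Delta D$. Then $\Vert M\Vert_{2,1}=\Phi$ and $\Vert D\Vert_F^2\le\Phi$. By Cauchy–Schwarz, $\Vert\mathcal XM\Vert_1\le\sqrt{n\Phi}\,\Vert\mathcal X\Delta\Vert$.

Split $\Delta=\Delta'+\Delta''$, where $\Delta'$ keeps the columns of norm at most $\alpha$. Then

$$\Vert\Delta'V\Vert_F\le\sqrt\Phi,\qquad \Vert\Delta''V\Vert_*\le\sum_t\Vert\Delta''_t\Vert\,\Vert v_t\Vert\le\sqrt\ell\,\Phi/\alpha. \tag{7}$$

Also $\Vert V^\top D\Vert_F\le\sqrt{\ell\Phi}$ and $\Vert V^\top D\Vert\le\alpha$. Since $PM=\Delta_\perp D+P(\Delta'V+\Delta''V)V^\top D$, we get

$$\Vert PM\Vert_*\le\alpha\Vert\Delta_\perp\Vert_*+2\sqrt\ell\,\Phi .$$

Lemma A.1(ii) now gives

$$cn\Phi\le\sqrt{n\Phi}\,\Vert\mathcal X\Delta\Vert+C\alpha\sqrt{nN}\,\Vert\Delta_\perp\Vert_*+2C\sqrt{n\ell N}\,\Phi .$$

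By (3), the last term is at most $cn\Phi/2$. Young's inequality on the first term proves the bound. For $\Delta\in\mathbb T$, take $\alpha\ge\max_t\Vert\Delta_t\Vert$. ∎

The next lemma is where we use the decomposition of Banayeeanzade et al. (2025).

**Lemma A.3.** *Assume (3), and let $\lambda>0$ satisfy $\lambda\ge C_0\sigma\sqrt{nN}$. Define*

$$\Delta^\circ=\arg\min_{\Delta\in\mathbb T}\ \tfrac12\Vert\mathcal X\Delta-z\Vert^2+\lambda\langle UV^\top,\Delta\rangle,\qquad a=\frac{z-\mathcal X\Delta^\circ}\lambda,\qquad Y=\mathcal X^*a .$$

*With high probability these are well defined, and*

*(i) $Y=UV^\top+Y_\perp$ with $\Vert Y_\perp\Vert\le1/2$;*

*(ii) $\Vert\mathcal X\Delta^\circ\Vert^2+n\Vert\Delta^\circ\Vert_F^2\le C\lambda^2r/n$.*

*Proof.* By Lemma A.2 the objective is strongly convex on $\mathbb T$. Its optimality condition says that $Y-UV^\top$ is orthogonal to $\mathbb T$, that is, $Y=UV^\top+Y_\perp$.

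We first prove (ii). Let $\Pi$ be the projection onto $\mathcal X\mathbb T$. Pairing the optimality condition with $\Delta^\circ$ gives

$$\Vert\mathcal X\Delta^\circ\Vert^2\le\Vert\Pi z\Vert\,\Vert\mathcal X\Delta^\circ\Vert+\lambda\sqrt r\,\Vert\Delta^\circ\Vert_F .$$

The noise is independent of $\Pi$, so $\Vert\Pi z\Vert\le2\sigma\sqrt{rN}\le2\lambda\sqrt{r/n}$ with high probability. Together with Lemma A.2, this proves (ii).

It remains to bound $\Vert Y_\perp\Vert=\Vert Z\Vert$. Here $Z=U_\perp^\top Y$, and $U_\perp$ completes $U$ to an orthonormal basis.

*Step 1: eliminating the shared block.* Let

$$A_t=X_t^\top U,\qquad B_t=X_t^\top U_\perp,\qquad A_t^\dagger=A_t(A_t^\top A_t)^{-1}.$$

Let $F_t\in\mathbb R^{n\times(n-r)}$ be an orthonormal basis for the orthogonal complement of the columns of $A_t$, chosen as a function of $A_t$. Define

$$q_t=B_t^\top A_t^\dagger v_t,\qquad H_t=B_t^\top F_t,\qquad \zeta_t=F_t^\top z_t/\lambda,\qquad \tau_t^2=v_t^\top(A_t^\top A_t)^{-1}v_t .$$

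Since $F_t^\top A_t^\dagger=0$, all of the $q_t,H_t,\zeta_t$ are independent given $A=(A_t)_t$. Conditionally, $q_t\sim\mathcal N(0,\tau_t^2I)$, the matrix $H_t$ is standard Gaussian, and $\zeta_t\sim\mathcal N(0,\sigma^2\lambda^{-2}I)$.

Because $\Delta^\circ\in\mathbb T$, we can write $\Delta_t^\circ=Uc_t+\lambda U_\perp Kv_t$ with $c_t\in\mathbb R^r$ and $K\in\mathbb R^{(p-r)\times r}$. The optimality condition reads $A_t^\top a_t=v_t$ and $ZV=0$. The definition of $a$ gives $F_t^\top a_t=\zeta_t-H_t^\top Kv_t$. Hence

$$a_t=A_t^\dagger v_t+F_t(\zeta_t-H_t^\top Kv_t).$$

Multiplying by $B_t^\top$, we obtain

$$Z=Z^0-\mathcal H(K),\qquad Z^0=[\,q_t+H_t\zeta_t\,]_t,\qquad \mathcal H(K)=[\,H_tH_t^\top Kv_t\,]_t .$$

The condition $ZV=0$ becomes $\mathcal M(K)=Z^0V$, where $\mathcal M(K)=\mathcal H(K)V$. The operator $\mathcal M$ is self-adjoint. On the event of Lemma A.2, every $L$ satisfies

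$$\langle L,\mathcal M(L)\rangle=\sum_t\Vert H_t^\top Lv_t\Vert^2=\min_{E\in\mathbb R^{r\times T}}\Vert\mathcal X(UE+U_\perp LV^\top)\Vert^2\ge cn\Vert L\Vert_F^2 .$$

Using also (F2), the event

$$\mathcal E=\{\mathcal M\succeq cnI,\ \max_t\tau_t^2\le2\ell/n\}$$

has high probability. It is determined by $(A,H)$, where $H=(H_t)_t$. On $\mathcal E$ we take $K=\mathcal M^{-1}(Z^0V)$ as the definition of $K$. Set $\rho^2=\ell/n+n\sigma^2/\lambda^2$, so that $\rho^2N\le2/C_0$.

*Step 2: the term $Z^0$.* Given $A$ and the $\zeta_t$, the entries of $Z^0$ are independent centered Gaussians with variances $\tau_t^2+\Vert\zeta_t\Vert^2$. With high probability these are all at most $2\rho^2$. By (F1), $\Vert Z^0\Vert\le C\rho\sqrt N$ with high probability.

*Step 3: decoupling $K$ from $H$.* Given $(A,H)$, the matrix $Z^0V$ is centered Gaussian, with

$$\operatorname{Var}\langle L,Z^0V\rangle=\sum_t\tau_t^2\Vert Lv_t\Vert^2+\frac{\sigma^2}{\lambda^2}\langle L,\mathcal M(L)\rangle .$$

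Note that $\sum_t\Vert Lv_t\Vert^2=\Vert L\Vert_F^2$. On $\mathcal E$, therefore, $K$ is conditionally centered Gaussian with covariance at most

$$\frac{2\ell}n\mathcal M^{-2}+\frac{\sigma^2}{\lambda^2}\mathcal M^{-1}\preceq\omega^2I,\qquad \omega=C\rho/n .$$

Let $K'$ be a standard Gaussian matrix of the same size, independent of everything else. For fixed $H$, the set $\{L:\Vert\mathcal H(L)\Vert\le x\}$ is symmetric and convex. Applying (F1) conditionally and then averaging gives

$$\Pr\big(\mathcal E,\ \Vert\mathcal H(K)\Vert>x\big)\le\Pr\big(\omega\Vert\mathcal H(K')\Vert>x\big). \tag{8}$$

*Step 4: the decoupled term.* Condition on $K'$. With high probability $\Vert K'\Vert\le3\sqrt p$, so $k_t=K'v_t$ has norm at most $3\sqrt{p\ell}$. Let $u_t$ be a unit vector with $k_t=\Vert k_t\Vert u_t$, and let $f_t=H_t^\top u_t$. Then

$$H_tH_t^\top k_t=\Vert f_t\Vert^2k_t+\Vert k_t\Vert\,(I-u_tu_t^\top)H_tf_t ,$$

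and $(I-u_tu_t^\top)H_t$ is independent of $f_t$. With high probability $\max_t\Vert f_t\Vert^2\le2n$.

The first terms form the matrix $K'V^\top\operatorname{diag}(\Vert f_t\Vert^2)$, whose norm is at most $6n\sqrt p$. Given the $f_t$, the second terms form a centered Gaussian matrix with covariance at most $18np\ell\,I$. By (F1) and (3), its norm is at most $C\sqrt{np\ell N}\le Cn\sqrt p$ with high probability.

Equation (8) now gives $\Vert\mathcal H(K)\Vert\le C\rho\sqrt p$ with high probability. With Step 2, we conclude that $\Vert Z\Vert\le C\rho\sqrt N\le1/2$ for large $C_0$. ∎

**Lemma A.4.** *Let $Y=UV^\top+Y_\perp$ with $\Vert Y_\perp\Vert\le1/2$, and let $\mathcal D(W)=\Vert W\Vert_*-\langle Y,W\rangle$. Then $\mathcal D(W^*)=0$, and*

*(i) $\mathcal D(W^*+\Delta)\le\Vert\Delta\Vert_F^2/s$ for every $\Delta\in\mathbb T$;*

*(ii) $\Vert W_\perp\Vert_*\le2\mathcal D(W)$ for every $W$;*

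*(iii) $\Vert WQ\Vert_F^2\le3\Vert W\Vert\,\mathcal D(W)$ for every $W$.*

*Proof.* (i) Set

$$L_1=U\Lambda^{1/2},\quad L_2=V\Lambda^{1/2},\quad E_1=\Delta V\Lambda^{-1/2},\quad E_2=Q\Delta^\top U\Lambda^{-1/2}.$$

Since $\Delta_\perp=0$, we have $W^*+\Delta=(L_1+E_1)(L_2+E_2)^\top-E_1E_2^\top$. Apply $\Vert AB^\top\Vert_*\le\frac12(\Vert A\Vert_F^2+\Vert B\Vert_F^2)$ to both products. Because $\langle L_1,E_1\rangle=\langle UV^\top,\Delta\rangle=\langle Y,\Delta\rangle$ and $\langle L_2,E_2\rangle=0$, this gives

$$\mathcal D(W^*+\Delta)\le\Vert E_1\Vert_F^2+\Vert E_2\Vert_F^2\le\frac{\Vert\Delta V\Vert_F^2+\Vert\Delta Q\Vert_F^2}s=\frac{\Vert\Delta\Vert_F^2}s .$$

(ii) Combine (F3) with $\langle Y_\perp,W\rangle\le\frac12\Vert W_\perp\Vert_*$.

(iii) A unit vector $x$ has $\Vert Yx\Vert^2\le1-\frac34\Vert Qx\Vert^2$, hence $\Vert Yx\Vert\le1-\frac38\Vert Qx\Vert^2$. For a singular value decomposition $W=\sum_j\mu_ju_jx_j^\top$, it follows that

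$$\mathcal D(W)=\sum_j\mu_j(1-u_j^\top Yx_j)\ge\tfrac38\sum_j\mu_j\Vert Qx_j\Vert^2 .$$

Finally, $\Vert WQ\Vert_F^2=\sum_j\mu_j^2\Vert Qx_j\Vert^2$ and $\mu_j\le\Vert W\Vert$. ∎

The last two lemmas are used only for Theorem 4.1.

**Lemma A.5.** *Let $a$ and $\Delta$ range over nonempty compact sets, and let $\theta>0$. For independent standard Gaussian vectors $g_t\in\mathbb R^p$ and $h_t\in\mathbb R^n$, set*

$$\psi(a,\Delta)=\sum_t\big(\Vert a_t\Vert\,g_t^\top\Delta_t+\Vert\Delta_t\Vert\,h_t^\top a_t-\theta\Vert a_t\Vert\Vert\Delta_t\Vert\big).$$

*Then*

$$\Pr\big(\min\max\,\langle a,\mathcal X\Delta\rangle>0\big)\ge\Pr(\min\max\,\psi>0)-Te^{-\theta^2/2},$$

*where the minimum is over either variable and the maximum is over the other.*

*Proof.* We use Gordon's (1985) inequality in the following form. Let $\phi_{u,v}$ and $\phi'_{u,v}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb E\phi_{u,v}\phi_{u',v'}\ge\mathbb E\phi'_{u,v}\phi'_{u',v'}$, with equality when $u=u'$. Then, for every continuous deterministic $f$,

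$$\Pr\big(\min_u\max_v(\phi+f)>0\big)\ge\Pr\big(\min_u\max_v(\phi'+f)>0\big).$$

Take $f=-\theta\sum_t\Vert a_t\Vert\Vert\Delta_t\Vert$ and $\phi'=\psi-f$. Take $\phi=\langle a,\mathcal X\Delta\rangle+\sum_t\gamma_t\Vert a_t\Vert\Vert\Delta_t\Vert$, with independent standard Gaussians $\gamma_t$. The difference of the covariances is

$$\sum_t\big(\Vert a_t\Vert\Vert a_t'\Vert-\langle a_t,a_t'\rangle\big)\big(\Vert\Delta_t\Vert\Vert\Delta_t'\Vert-\langle\Delta_t,\Delta_t'\rangle\big)\ge0 .$$

It vanishes if $a=a'$ or $\Delta=\Delta'$. With probability at least $1-Te^{-\theta^2/2}$, all $\gamma_t\le\theta$, and then $\phi+f\le\langle a,\mathcal X\Delta\rangle$. ∎

**Lemma A.6.** *Under the assumptions of Theorem 4.1, let $\Xi=[g_t]_t$, $\Gamma=\Pi_{\mathcal K}\Xi$ and $m=\delta/T$. Then $m\ge r/3$. With probability at least $1-CTe^{-c\eta^2r}$, both $\Vert\Gamma_t\Vert^2$ and $g_t^\top\Gamma_t$ are within $C\eta m$ of $m$ for every $t$.*

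*Proof.* The cone $\mathcal K$ contains a hyperplane of $\mathbb T$. Also $r\le N/3$, because $r\le p$ and $r\le T/2$. Hence $\delta\ge r(N-r)-1\ge rN/3$.

We first bound the norms of $\Gamma$. The matrix $\Vert\Xi\Vert UV^\top+\Xi_\perp$ lies in $\mathcal K^\circ$, and $\Vert\Xi-\Xi_\perp\Vert_F^2\le2r\Vert\Xi\Vert^2$. Therefore

$$\Vert\Gamma\Vert_F=\operatorname{dist}(\Xi,\mathcal K^\circ)\le3\sqrt r\,\Vert\Xi\Vert .$$

Write $\Xi-\Gamma=\tau Y$ with $\tau\ge0$ and $Y\in\partial$. Then $\tau\sqrt r=\Vert(\Xi-\Gamma)V\Vert_F\le4\sqrt r\,\Vert\Xi\Vert$, which gives $\Vert\Gamma\Vert\le5\Vert\Xi\Vert$.

Let $M$ be either $\Gamma^\top\Gamma$ or $\Xi^\top\Gamma$. Both have trace $\Vert\Gamma\Vert_F^2$, and $\Vert\Gamma\Vert_F$ is a 1-Lipschitz function of $\Xi$. With probability at least $1-Ce^{-c\eta^2r}$, we thus have

$$|\operatorname{tr}M-\delta|\le C\eta\delta,\qquad |\operatorname{tr}M|\le CrN,\qquad \Vert M\Vert\le CN,\qquad \Vert M\Vert_F\le C\sqrt r\,N. \tag{9}$$

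Next we use symmetry. Let $V_\perp$ complete $V$ to an orthonormal basis. For orthogonal matrices $O_1,O_2$ of sizes $r$ and $T-r$, let $O=VO_1V^\top+V_\perp O_2V_\perp^\top$. The isometry

$$\Delta\mapsto(UO_1U^\top+P)\,\Delta\,O^\top$$

preserves $\mathcal K$ and the law of $\Xi$, and it sends $M$ to $OMO^\top$. Take $O_1,O_2$ uniformly random. Then $M_{tt}$ has the law of $\xi^\top M\xi$, where

$$\xi=\theta_1\Pi_1x+\theta_2\Pi_2x,\qquad \theta_1=\frac{\Vert v_t\Vert}{\Vert\Pi_1x\Vert},\qquad \theta_2=\frac{\sqrt{1-\Vert v_t\Vert^2}}{\Vert\Pi_2x\Vert}.$$

Here $\Pi_1=VV^\top$, $\Pi_2=Q$, and $x\sim\mathcal N(0,I_T/T)$ is independent of $M$.

Fix $M$ satisfying (9). With probability at least $1-Ce^{-c\eta^2r}$ over $x$, two things hold. First, balance, the inequality $r\le T-r$ and chi-square concentration give $|\theta_i-1|\le C\eta$. Second, the Hanson–Wright inequality gives, for all $i,j\in\{1,2\}$,

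$$\big|\,x^\top\Pi_iM\Pi_jx-\operatorname{tr}(\Pi_iM\Pi_j)/T\,\big|\le\eta rN/T .$$

The traces with $i\ne j$ vanish. The other two sum to $\operatorname{tr}M$, and each is at most $CrN$ in absolute value, since $|\operatorname{tr}(\Pi_1M\Pi_1)|\le r\Vert M\Vert$. Using $rN\le3\delta$, we get $|\xi^\top M\xi-m|\le C\eta m$. A union bound over $t$ and the two choices of $M$ finishes the proof. ∎

### A.2 Proof of Theorem 3.2

Let $\Delta=\tilde W-W^*$. The matrix $W^*$ is feasible, $\Vert\mathcal X^*z\Vert\le\lambda/2$, and $\Vert W^*+\Delta_\perp\Vert_*=\Vert W^*\Vert_*+\Vert\Delta_\perp\Vert_*$. As in Boursier et al. (2022), optimality then gives

$$\Vert\mathcal X\Delta\Vert^2\le3\lambda\Vert\Delta-\Delta_\perp\Vert_*-\lambda\Vert\Delta_\perp\Vert_* .$$

The rank of $\Delta-\Delta_\perp$ is at most $2r$. Hence $\Vert\Delta\Vert_*\le4\sqrt{2r}\,\Vert\Delta\Vert_F$ and $\Vert\mathcal X\Delta\Vert^2\le3\lambda\sqrt{2r}\,\Vert\Delta\Vert_F$.

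Apply Lemma A.1(i) to $M=\Delta\operatorname{diag}(\Vert\Delta_t\Vert)$. This matrix has $\Vert M\Vert_{2,1}=\Vert\Delta\Vert_F^2$ and $\Vert M\Vert_*\le2b\Vert\Delta\Vert_*$, so

$$cn\Vert\Delta\Vert_F^2\le\sqrt n\,\Vert\Delta\Vert_F\Vert\mathcal X\Delta\Vert+Cb\sqrt{nrN}\,\Vert\Delta\Vert_F .$$

It follows that $n\Vert\Delta\Vert_F^2\le C\lambda\sqrt r\,\Vert\Delta\Vert_F+Cb^2rN$. Solving this inequality and dividing by $T$ proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Fix $C_0\ge4$ large enough for the lemmas, and work on the events of Lemmas A.2 and A.3.

**Noisy case.** Put $\varepsilon^2=T\mathcal R=\sigma^2rN/n$ and $\bar s=\max\{s,\sigma\sqrt{N/n}\}$, so that $\alpha=\bar s\sqrt{n/N}$. Substitute $z=\mathcal X\Delta^\circ+\lambda a$ into the objective of (1). Up to an additive constant, its value at $W^*+\Delta$ is

$$\tfrac12\Vert\mathcal X(\Delta-\Delta^\circ)\Vert^2+\lambda\,\mathcal D(W^*+\Delta).$$

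Both terms are nonnegative. Now let $\Delta=\hat W-W^*$.

Comparing with $W^*$ and using Lemma A.3(ii) gives $\Vert\mathcal X\Delta\Vert^2\le Cn\varepsilon^2$ and $\mathcal D(\hat W)\le Cn\varepsilon^2/\lambda$. Comparing with $W^*+\Delta^\circ$ and using Lemma A.4(i) gives $\mathcal D(\hat W)\le C\varepsilon^2/s$. Together with Lemma A.4(ii), these yield

$$\Vert\Delta_\perp\Vert_*\le2\mathcal D(\hat W)\le C\varepsilon^2/\bar s .$$

Lemma A.2 then gives

$$n\Phi_\alpha(\Delta)\le Cn\varepsilon^2+C\alpha\sqrt{nN}\,\varepsilon^2/\bar s\le Cn\varepsilon^2,$$

which is (4).

To prove (5), note that $\sqrt\ell/\alpha\le1/\bar s$ by (3), and that $\Delta Q=\hat WQ$. Equation (7) and Lemma A.4(iii) give

$$\Vert\Delta V\Vert_F\le C\varepsilon+C\varepsilon^2/\bar s,\qquad \Vert\Delta Q\Vert_F^2\le C(\kappa s+\Vert\Delta\Vert_F)\,\varepsilon^2/\bar s .$$

Since $\Vert\Delta\Vert_F^2=\Vert\Delta V\Vert_F^2+\Vert\Delta Q\Vert_F^2$, Young's inequality yields

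$$\Vert\Delta\Vert_F^2\le C\varepsilon^2(\kappa+\varepsilon^2/\bar s^2).$$

Finally, $\varepsilon^2/\bar s^2=\min\{r,T\mathcal R/s^2\}$.

**Noiseless case.** Use Lemma A.3 with $\lambda=1$. If $W^*+\Delta$ solves (2), then $\mathcal X\Delta=0$, so $\langle Y,\Delta\rangle=0$. Optimality then gives $\mathcal D(W^*+\Delta)\le\mathcal D(W^*)=0$. Lemma A.4(ii) implies $\Delta\in\mathbb T$, and Lemma A.2 implies $\Delta=0$. ∎

### A.4 Proof of Corollary 3.4

(i) Since $w_t^*=U\Lambda v_t$, we have $\ell\le b^2/s^2$. Thus (3) holds and $\alpha\ge\sqrt{C_0}\,b\ge2b$. Projection gives $\Vert\bar w_t-w_t^*\Vert\le\min\{\Vert\hat w_t-w^*_t\Vert,2b\}$. The claim follows from (4) and $G(\bar W)\le4b^2$.

(ii) By scaling, take $b=1$. Let $j(t)$ cycle through $1,\dots,r$. We use two families, each indexed by a set of signs.

- In the first family, $w_t=e_{j(t)}/2$ for $t\le\lceil T/2\rceil$. Every other column has entries $\pm\gamma$ in its first $r$ coordinates and zeros elsewhere. Here $\gamma^2=\min\{1/r,\ \sigma^2/(4n)\}$.
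- In the second family, $w_t=(e_{j(t)}+\gamma\,\xi_{j(t)})/2$. The vectors $\xi_1,\dots,\xi_r$ have zeros in the first $r$ coordinates and entries $\pm1$ elsewhere. Here $\gamma^2=\min\{1/p,\ \sigma^2r/(2nT)\}$.

All these matrices have rank $r$, columns of norm at most one, and $s^2\ge T/(16r)$.

The Kullback–Leibler divergence between the data under $W$ and under $W'$ is $n\Vert W-W'\Vert_F^2/(2\sigma^2)$. For a single sign flip it is at most $1/2$, so the total variation distance is at most $1/2$.

Now follow Assouad's argument. Draw the signs uniformly and round the estimate to the nearest member of the family. Each sign is wrong with probability at least $1/4$. With probability at least $1/7$, at least one eighth of the signs are therefore wrong. The signs control orthogonal directions, so on this event $G\ge cr\gamma^2$ in the first family and $G\ge cp\gamma^2$ in the second. The larger of the two is at least $c\min\{1,\mathcal R\}$. ∎

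### A.5 Proof of Theorem 4.1

Take $\theta=\eta\sqrt m$. Since $m\ge r/3$, with probability at least $1-CTe^{-c\eta^2r}$ the conclusion of Lemma A.6 holds and $\big|\Vert h_t\Vert-\sqrt n\big|\le\theta$ for all $t$. The loss $Te^{-\theta^2/2}$ in Lemma A.5 is of the same order.

(i) Minimize over $\Delta\in\mathcal K$ with $\Vert\Delta\Vert_F=1$, and maximize over $a$ with $\max_t\Vert a_t\Vert\le1$. Replace $\Xi$ by $-\Xi$ in $\psi$, which does not change its law. Since $\Xi-\Gamma\in\mathcal K^\circ$, we have $\langle\Xi,\Delta\rangle\le\langle\Gamma,\Delta\rangle$. The choice $a_t=h_t/\Vert h_t\Vert$ gives

$$\psi\ge\sum_t\big(\Vert h_t\Vert-\theta-\Vert\Gamma_t\Vert\big)\Vert\Delta_t\Vert .$$

If $n\ge(1+C\eta)m$ with $C$ large enough, every coefficient is positive. By Lemma A.5, $\mathcal K\cap\ker\mathcal X=\{0\}$ with the stated probability. By (F3), every other feasible matrix then has a larger trace norm than $W^*$.

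(ii) Minimize over $a$ with $\Vert a\Vert=1$, and maximize over $\Delta\in\mathcal K$ with $\Vert\Delta\Vert_F\le1$. The choice $\Delta=\Gamma/\Vert\Gamma\Vert_F$ gives

$$\Vert\Gamma\Vert_F\,\psi\ge\sum_t\Vert a_t\Vert\Big(g_t^\top\Gamma_t-(\Vert h_t\Vert+\theta)\Vert\Gamma_t\Vert\Big).$$

If $n\le(1-C\eta)m$ with $C$ large enough, every coefficient is positive. By Lemma A.5, with the stated probability no nonzero $a$ has $\mathcal X^*a\in\mathcal K^\circ$.

If $W^*$ solved (2), the optimality condition would give an $a$ with $\mathcal X^*a\in\partial\subset\mathcal K^\circ$. This $a$ would be nonzero because $0\notin\partial$. Hence $W^*$ is not a solution. ∎

## Appendix B: Limitations and Future Work

Theorem 3.2 covers sub-Gaussian features, but Theorems 3.3 and 4.1 use isotropic Gaussian features in an essential way. We do not know whether the noise-proportional bound holds at the same sample size for other designs, or for covariances that differ across tasks.

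Without clipping, the bound (5) has the optimal order when $\kappa$ is bounded and either $r$ is bounded or $T\mathcal R\lesssim s^2$. Whether clipping is needed outside this range is open. Theorem 3.3 also requires $n\gtrsim\log T$.

The sharp threshold is proved for noiseless, balanced tasks with $r\gg\log T$. It would be useful to extend the noisy guarantee down to that threshold. Finally, our results concern global minimizers of linear models, and we report no experiments.
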